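# Beyond the Linear Readout: The Cost of One Activation in Spectral Hypergraph Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The T-Spectral hypergraph layer can be evaluated from incidence data because its readout sums the slices of a t-product. We ask what happens when an activation acts on the slices before they are summed, as it does in a two-layer network. We classify the cost for every activation. Exact evaluation takes polynomial time for affine activations and is #P-hard for all others, already with two hyperedges. It is fixed-parameter tractable in the order $M$ for polynomial activations and #W[1]-hard for all others. For every non-affine Lipschitz activation and every fixed $M\ge3$, forming the $N^{M-1}$ hidden entries on $N$ nodes is essentially optimal, unless exhaustive search for CNF satisfiability can be improved exponentially. Approximation removes this barrier. With nonnegative features, every Lipschitz activation can be evaluated to error $\varepsilon$, relative to the scale of the linear layer, in time polynomial in the input size, $M$ and $1/\varepsilon$. We also prove the conjecture that the sum is the only equivariant fixed readout at every order.

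## 1 Introduction

One activation brings the dense tensor back into exact evaluation of the T-Spectral layer, and sampling removes it again. The layer of Wang et al. (2025) is defined through an adjacency tensor with $N^M$ entries, where $M$ is the largest hyperedge size. Anonymous (2026) showed that its sum readout collapses to an $N\times N$ operator $\bar A$, which can be applied from incidence data. That analysis covers one layer, with nothing between the convolution and the sum.

An activation breaks the identity behind the collapse. Convolving $(1,1,0,0)$ circularly with itself gives $(1,2,1,0)$, and convolving it with $(1,0,1,0)$ gives $(1,1,1,1)$. Both results sum to 4, but after $t\mapsto\mathrm{ReLU}(t-1)$ they sum to 1 and 0. This leaves room for other shortcuts. *For which activations can the layer be evaluated without its tensors?*

Our answer rests on the observation that each output slice is a sum of permanent-like terms. These are hard to compute exactly but can be approximated when their entries are nonnegative. Our contributions are:

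1. **A classification of exact evaluation** (§3). Affine, higher-degree polynomial and non-polynomial activations form three complexity classes (Theorem 1). For ReLU, tanh, GELU and every other non-affine Lipschitz activation, we find the conditionally optimal exponent at each order (Theorem 2).
2. **Polynomial-time approximation at every order** (§4). The collapsed layer is the normalising constant of a distribution on slices. Sampling from it evaluates every Lipschitz activation (Theorem 3).
3. **Equivariance at every order** (§5). We prove Conjecture 1 of Anonymous (2026) and extend it to activated readouts (Theorem 4).

## 2 Background: the activated layer

**The adjacency tensor.** Let $E$ be the set of distinct hyperedges on $[N]$, let $M\ge3$, and put $T=M-2$. The entry $A[\tau]$ equals $|e|/L_{M,|e|}$ if the nodes appearing in $\tau\in[N]^M$ form a hyperedge $e$, and is zero otherwise (Banerjee et al., 2017). Here $L_{M,q}$ counts the surjections $[M]\to[q]$. A hyperedge of size $M$ therefore writes the value $1/(M-1)!$.

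**The output slices.** For features $x\in\mathbb Q^{N\times d}$, the t-product at node $i$, channel $c$ and tube position $k\in[N]^T$ is

$$C^{[k]}_{ic}=\sum_{j,a}A[i,j,a]\,x_{jc}\prod_{r=1}^T K_c(a_r,k_r).\tag{1}$$

Anonymous (2026) distinguishes two versions. The *released* layer has $K_c(v,k)=x_{k-v,c}$, with indices modulo $N$. The *printed* (symmetrised) layer has $K_c(v,k)=\frac12(\tilde x_{k-v,c}+\tilde x_{k+v,c})$, where $\tilde x$ is the even extension of $x$ with period $2N+1$ and $\tilde x_0=0$. Theorems 1–3 hold for both.

**The activated readout.** For an activation $\sigma:\mathbb Q\to\mathbb R$, weights $w\in\mathbb Q^d$ and a bias $b\in\mathbb Q$, put

$$Z_\sigma[i]=\sum_{k\in[N]^T}\sigma\Big(b+\sum_c w_c\,C^{[k]}_{ic}\Big).\tag{2}$$

This is the quantity a two-layer released network needs. Its second layer collapses, so each hidden channel contributes a multiple of $\bar AZ_\sigma$ to the output.

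**Exact evaluation.** The problem $\mathrm{Eval}(\sigma)$ asks for $Z_\sigma$ to additive error $2^{-\ell}$, given $E,x,w,b$ and $\ell$ in unary. We write $n\ge\max(N,M,\ell)$ for the input length. The activation is fixed and need not be continuous. We assume only that $\sigma(t)$ can be computed to $\ell$ bits in polynomial time, since otherwise even $w=0$ is intractable.

## 3 Exact evaluation

### 3.1 Two forms of a slice

For an $M\times q$ matrix $Y$, let

$$\operatorname{sur}(Y)=\sum_{\tau:[M]\twoheadrightarrow[q]}\ \prod_{r=1}^M Y[r,\tau_r],$$

where $\tau$ runs over surjections. For a square matrix this is the permanent.

**Proposition 1 (Slices).** *For $e\ni i$, let $Y_e$ have one column for each $v\in e$, with entries $\mathbf 1[v=i],\ x_{vc},\ K_c(v,k_1),\dots,K_c(v,k_T)$. Then*

$$C^{[k]}_{ic}=\sum_{e\ni i}\frac{|e|}{L_{M,|e|}}\operatorname{sur}(Y_e),\tag{3}$$

$$\operatorname{sur}(Y_e)=\sum_{i\in F\subseteq e}(-1)^{|e\setminus F|}\Big(\sum_{j\in F}x_{jc}\Big)\prod_{r=1}^T\sum_{v\in F}K_c(v,k_r).\tag{4}$$

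*Proof.* Grouping the tuples in (1) by hyperedge gives (3). Inclusion–exclusion over the nodes that a tuple misses gives (4), as in Ryser (1963). □

Summing (1) over $k$ replaces $K_c(v,\cdot)$ by its total $\rho_v$. The resulting sums have a generating function (Aksoy et al., 2024). Give a sequence of nodes the product of their weights $\rho_v$. The sequences of $h$ nodes of $e$ that cover a subset $U$ then have total weight

$$h!\,[z^h]\prod_{v\in U}\big(\exp(\rho_vz)-1\big)\prod_{v\in e\setminus U}\exp(\rho_vz).\tag{5}$$

### 3.2 Three classes of activations

**Theorem 1 (Trichotomy).**

1. *If $\sigma$ is affine, $\mathrm{Eval}(\sigma)$ is solvable in polynomial time.*
2. *If $\sigma$ is a polynomial of degree $p\ge2$, it is #P-hard, but solvable in time $2^{pM}n^{O(p)}$.*
3. *Otherwise it is #P-hard, and #W[1]-hard with parameter $M$.*

*Hardness is under Turing reductions. It holds for $M$-uniform hypergraphs with one channel of 0/1 features. The #P-hardness needs only two hyperedges.*

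Proof: Appendix B.

In the third case, no algorithm runs in time $f(M)\,n^{O(1)}$ for a computable $f$ unless FPT = W[1].

### 3.3 The cost at a fixed order

The hidden tensor $C$ has $N^{M-1}$ entries per channel. For the usual activations, forming it is essentially the best exact method.

**Theorem 2 (Optimal exponent).** *Fix $M\ge3$ and a non-affine Lipschitz $\sigma$. Let all numerical inputs be $\ell$-bit fixed-point numbers.*

1. *All $N$ outputs can be computed in time $(|E|+N^{M-1})(d\ell\log N)^{O(1)}$.*
2. *Suppose they can be computed in time $N^{M-1-\eta}(d\ell)^{O(1)}$ whenever $|E|\le N$, for some $0<\eta<1$. Then the satisfying assignments of any CNF formula with $\nu$ variables and $m$ clauses can be counted in time $2^{(1-\eta/(M-1))\nu}(m+\nu)^{O(1)}$.*

Proof: Appendix C.

The clauses here have unbounded width. The conclusion of part 2 would refute the CNF-SAT hypothesis of Cygan et al. (2016), which remains open after the recent refutations of the fixed-width exponential time hypotheses (MIT Hardness Group et al., 2026). Under it, one activation raises the cost on sparse hypergraphs from linear to quadratic at $M=3$, and to cubic at $M=4$.

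**Remark 1 (Two layers).** The lower bounds also apply to the two-layer output $\bar AZ_\sigma$. Every node $i$ read by our reductions has zero features. Add a hyperedge consisting of $i$ and $M-1$ unused nodes with zero features. This leaves $C$ unchanged. At each of the added nodes, $\bar AZ_\sigma$ equals $\big(Z_\sigma[i]+(M-2)N^T\sigma(b)\big)/(M-1)$.

## 4 Approximate evaluation without the tensor

The encoder of the T-Spectral model ends in a ReLU, so its features are nonnegative. We assume $x\ge0$ in this section. The weights may have either sign.

### 4.1 Estimating one slice

Formula (4) has exponentially many terms of both signs. An integral avoids them. Start with $f=(u_1+u_2)^3$. Its mixed derivative is $6(u_1+u_2)$, which integrates over the unit square to $6=L_{3,2}$. In general, differentiating once in each variable deletes the terms that miss a node, and integrating restores the others.

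**Proposition 2 (Surjections as an integral of permanents).** *For an $M\times q$ matrix $Y$ with $q\le M$,*

$$\operatorname{sur}(Y)=\frac1{(M-q)!}\int_{[0,1]^q}\operatorname{per}\big[\,Y\mid Yu\mid\cdots\mid Yu\,\big]\,du,\tag{6}$$

*with $M-q$ copies of the column $Yu$. For nonnegative rational $Y$, the integrand is log-concave. In that case $\operatorname{sur}(Y)$ can be estimated within a factor $1\pm\eta$, with probability $1-\delta$, in time polynomial in the input length, $1/\eta$ and $\log(1/\delta)$.*

Proof: Appendix D.

### 4.2 The algorithm and its error

Fix a node $i$ and write

$$P(k)=\sum_cw_cC^{[k]}_{ic},\qquad Q(k)=\sum_c|w_c|C^{[k]}_{ic},\qquad\Theta_i=\sum_kQ(k).$$

Thus $\Theta_i$ is the output of the linear layer with weights $|w|$. For the released layer, the collapse gives $\Theta=\bar Ax\operatorname{diag}(S)^{M-2}|w|$, where $S=x^\top\mathbf 1$. Put $\gamma(t)=\sigma(t+b)-\sigma(b)$.

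> **T-Spectral (sampled).**
> *Once per node.* (1) Compute $\Theta_i$, and return 0 if it vanishes.
> *Every sample.* (2) Draw $k$ with probability $Q(k)/\Theta_i$. (3) Estimate each $C^{[k]}_{ic}$ by Propositions 1 and 2, and form $\hat P$ and $\hat Q$. (4) Record $\gamma(\hat P)/\hat Q$.
> *Output.* $\Theta_i$ times the mean record.

**Theorem 3 (Approximation).** *Let $\sigma$ be $\Lambda$-Lipschitz and $x\ge0$. With probability $1-\delta$, the algorithm returns $Z_\sigma[i]-N^T\sigma(b)$ to within $\varepsilon\Lambda\Theta_i$. It uses $O(\varepsilon^{-2}\log(2/\delta))$ slices. Its time is polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$, with an exponent independent of $M$.*

*Proof.* Expand $\Theta_i$ as a sum over channels $c$, hyperedges $e\ni i$ and tuples $(j,a)$ in $e$ that cover $e\setminus\{i\}$. All terms are nonnegative, and (5) gives the total weight of the completions of any prefix. We can therefore compute $\Theta_i$ and draw $c,e,j,a_1,\dots,a_T$ in turn. Drawing each $k_r$ in proportion to $K_c(a_r,k_r)$ completes step (2).

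Since $|\gamma(P)|\le\Lambda Q$,

$$Z_\sigma[i]-N^T\sigma(b)=\Theta_i\;\mathbb E\big[\gamma(P(k))/Q(k)\big],$$

and the ratio lies in $[-\Lambda,\Lambda]$. Hoeffding's inequality bounds the error of its sample mean by $\varepsilon\Lambda/2$, with probability $1-\delta/2$.

Estimate all sampled slices within $1\pm\eta$, where $\eta=\varepsilon/8$, with total failure probability $\delta/2$. Then $|\hat P-P|\le\eta Q$, $|\hat Q-Q|\le\eta Q$ and $|\hat P|\le\hat Q$. Hence

$$\Big|\frac{\gamma(\hat P)}{\hat Q}-\frac{\gamma(P)}Q\Big|\le\frac{|\gamma(\hat P)|}{\hat Q}\,\frac{|Q-\hat Q|}Q+\frac{|\gamma(\hat P)-\gamma(P)|}Q\le\frac{\varepsilon\Lambda}4.$$

Polynomially many bits keep the rounding error below the remaining $\varepsilon\Lambda/4$. □

**Limits of the guarantee.** For non-affine $\sigma$, time polynomial in $\log(1/\varepsilon)$ would solve the #P-hard problem of Theorem 1. Error relative to the output itself is also out of reach unless NP = RP: for ReLU with $b=0$, deciding whether $Z_\sigma\ne0$ is NP-hard (Appendix C).

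## 5 Equivariance at every order

A fixed readout attaches weights $\omega_k$ to the tube positions and does not permute them when the nodes are relabelled. Since $C^{[k]}$ is symmetric in $k_1,\dots,k_T$, only the symmetrisation $\omega^{\rm sym}$ over the tube axes matters. Anonymous (2026) conjectures that, for all $N\ge M\ge3$, equivariance forces $\omega^{\rm sym}$ to be constant. That paper proves the case $M=3$, $N\ge5$ and enumerates several small cases.

**Theorem 4 (Only the linear sum is equivariant).** *Consider the released layer with one channel, on all hypergraphs of order $M\ge3$ with $N\ge M$ nodes.*

1. *The readout $\sum_k\omega_kC^{[k]}$ is equivariant if and only if $\omega^{\rm sym}$ is constant.*
2. *Let $N>M$ and let $\sigma$ be non-affine. Then $\sum_k\omega_k\sigma(wC^{[k]}+b)$ is equivariant for all $w,b$ only if $\omega^{\rm sym}=0$.*

Proof: Appendix E.

Averaging (2) over all node labellings restores equivariance (Murphy et al., 2019). Theorem 3 covers this average at the same cost. The scale $\Theta_i$ does not depend on the labelling, so it suffices to draw a new labelling for each sample.

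## 6 Related work

The closest results are the collapse of Anonymous (2026) and the tensor-times-same-vector algorithms of Aksoy et al. (2024), which supply the affine case of Theorem 1. They contract all tube axes with one vector. A single slice uses a different vector on each axis, and this produces the permanent.

For $\sigma(t)=|t|$ and $b=0$, (2) is an $\ell_1$ distance between mixtures of product measures. Such distances are #P-hard to compute (Bhattacharyya et al., 2023). They admit relative approximation in time polynomial in the number of components (Bhattacharyya et al., 2026), which in (4) is exponential in $M$. Step (4) of our algorithm follows the sample-and-evaluate estimator of Bhattacharyya et al. (2020).

Surjections are common bases of two matroids, so the approximation in Proposition 2 can also be derived from Chen and Liu (2026). Our route uses older tools, and resembles the combination of permanents and log-concave integration in Barvinok (2008).

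Non-polynomiality also characterises universal approximation (Leshno et al., 1993). Appendix A adapts the differencing and Fourier arguments used for ridge functions (Pinkus, 2015; Sonoda and Murata, 2017). Our reductions use the encoding of cliques by boxes (Chan, 2010) and of satisfiability by orthogonal vectors (Williams, 2005).

## 7 Limitations and future work

**Limitations.** The lower bounds are worst-case and rest on the stated complexity assumptions. Theorem 2 lets the width grow. The polynomial in Theorem 3 has high degree, and we have not implemented the algorithm. Its error scale $\Theta_i$ can greatly exceed the output when channels cancel. We treat the forward pass only.

**Future work.** With two t-products before an activation, a slice involves three-dimensional matchings. Whether Theorem 3 extends to that depth remains open.

## 8 Conclusion

Exact evaluation of the T-Spectral layer is efficient at every order only for affine activations. Polynomial activations confine the extra cost to a factor exponential in the order, while the usual activations make the layer as costly as its hidden tensor. The collapse remains useful in that case, because it normalises a sampler that approximates the layer in polynomial time.

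## A Tools for the reductions

**The idea.** In our instances, the argument of $\sigma$ at position $k$ is $\alpha\operatorname{dep}(k)+\beta$. The *depth* $\operatorname{dep}(k)$ lies in $\{0,\dots,D\}$, and $\alpha,\beta$ are free. If $\lambda_t$ positions have depth $t$, the evaluator returns

$$F_\lambda(\alpha,\beta)=\sum_{t=0}^D\lambda_t\,\sigma(\alpha t+\beta).$$

Varying $\alpha$ and $\beta$ recovers the histogram $\lambda$, which encodes a hard count.

**Lemma 1 (Arbitrary activations).** *If $\sigma$ is not a polynomial of degree less than $D$, the vectors $(\sigma(\alpha t+\beta))_{t=0}^D$, for $\alpha,\beta\in\mathbb Q$, span $\mathbb R^{D+1}$.*

*Proof.* Otherwise $F_\lambda\equiv0$ for some $\lambda$ with an entry $\lambda_s\ne0$. Write $\Delta_hf(z)=f(z+h)-f(z)$. Substituting $(\alpha+h,\beta-t'h)$ and subtracting the original identity applies $\Delta_{(t-t')h}$ to term $t$, and so removes term $t'$.

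Do this for every $t'\ne s$, with $h=y/(s-t')$. The result is $\Delta_y^D\sigma\equiv0$ for every rational $y$. On each lattice $\frac1q\mathbb Z$, $\sigma$ therefore agrees with a polynomial of degree less than $D$. These polynomials agree on $\mathbb Z$, so they coincide, a contradiction. □

A search with increasing precision finds $D+1$ independent vectors in time depending only on $D$. The integers $\lambda_t\le N^T$ then follow from $D+1$ evaluations with $\ell=O(T\log N)+O_D(1)$, by solving a linear system and rounding.

**Lemma 2 (Lipschitz activations).** *Let $\sigma$ be Lipschitz and non-affine, and let $\mathcal G_D$ be the grid of mesh $D^{-3}$ in $[-2D^2,2D^2]^2$. There is $c_0>0$ such that $\max_{\mathcal G_D}|F_\lambda|\ge c_0\|\lambda\|_\infty$ for all sufficiently large $D$ and all $\lambda\in\mathbb R^{D+1}$.*

*Proof.* Extend $\sigma$ continuously to $\mathbb R$. It is a tempered distribution and not a polynomial, so its Fourier transform has support outside $\{0\}$. Hence some Schwartz function $\varphi$ has $\int\sigma\varphi=1$ and $\hat\varphi=0$ on an interval $[-\theta,\theta]$. Choose a Schwartz function $\psi$ with $\int\psi=1$ and $\hat\psi$ supported in that interval.

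For an integer $q$, the function $y\mapsto\int\psi(\alpha)\varphi(y-q\alpha)\,d\alpha$ has Fourier transform $\hat\psi(q\xi)\hat\varphi(\xi)$. This vanishes unless $q=0$. Thus

$$\iint\sigma(q\alpha+\beta)\,\psi(\alpha)\varphi(\beta)\,d\alpha\,d\beta=\mathbf 1[q=0].$$

Normalise so that $|\lambda_s|=\|\lambda\|_\infty=1$. Then $F_\lambda(\alpha,\beta-s\alpha)$ integrates against $\psi(\alpha)\varphi(\beta)$ to $\lambda_s$. Its size is $O(D^2(1+|\alpha|+|\beta|))$, so by rapid decay the region outside $[-D,D]^2$ contributes $o(1)$. Therefore $|F_\lambda|\ge1/(2\|\psi\|_1\|\varphi\|_1)$ somewhere in $[-2D^2,2D^2]^2$. Since $F_\lambda$ is $O(D^2)$-Lipschitz, moving to the grid changes it by $O(1/D)$. □

The matrix of $\lambda\mapsto F_\lambda|_{\mathcal G_D}$ thus has least singular value at least $c_0/\sqrt{D+1}$. Least squares and rounding recover the histogram from $D^{O(1)}$ evaluations with $\ell=O(T\log N+\log D)$. We enlarge $D$ to a power of two, so that the grid points are fixed-point numbers.

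**Placement.** Let $N=6R$, and let features vanish outside the nodes in $(3R,4R)$. Call the nodes in $[R,2R]$ *tail nodes*. Put $\kappa=1$ for the released layer and $\kappa=2$ for the printed one. For a tail node $v$ and $k\in[N]$, we have $-2R<k-v\le5R$ and $0<k+v\le8R$, so no wrapped or reflected index meets a nonzero feature. Extending $x$ by zero,

$$\kappa K_c(v,k)=x_{k-v,c}+(\kappa-1)\,x_{k+v,c}.\tag{7}$$

Every hyperedge will be $\{i,j\}\cup U$, with $i<R$, $j\in(3R,4R)$ and $U$ a set of $T$ tail nodes. Only $j$ carries features, so the hyperedge contributes to $C^{[k]}_{ic}$ the amount

$$\frac{x_{jc}}{(M-1)!}\operatorname{per}\big(K_c(v,k_r)\big)_{v\in U,\ r\in[T]}.\tag{8}$$

## B Proof of Theorem 1

**Upper bounds.** For affine $\sigma$ we need only $\sum_kC^{[k]}_{ic}$. For each $e\ni i$ and $j\in e$, apply (5) with $h=T$ and $U=e\setminus\{i,j\}$.

For polynomial $\sigma$, (4) writes the argument of $\sigma$ as a sum of at most $1+d|E|2^{M-1}$ terms of the form $\mu\prod_ry(k_r)$. Products of such terms have the same form, and each sums over $k$ to $\mu\big(\sum_vy(v)\big)^T$. Expanding the powers up to $p$ gives the stated time.

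**The idea for hardness.** With one binary channel, each tail node defines a set of positions by translating the feature support. A Sidon set lets us prescribe how these sets intersect.

**Lemma 3 (Any graph from one channel).** *Given a graph $\Gamma$ with at least one edge, and given $M$, we can construct in polynomial time a placement with $R>M$, one binary channel and a tail node for each vertex $u$, with the following properties. The row of $\kappa K$ at that node is the indicator of a set $X_u$. For $u\ne v$, $|X_u\cap X_v|$ is $\kappa$ if $uv$ is an edge and 0 otherwise. No point lies in three sets.*

*Proof.* Number the vertices $1,\dots,\nu$ and the edges $1,\dots,J$. Put $g_u=u+2\nu u^2\le G:=3\nu^3$. The sum $g_u+g_v$ determines $u+v$ and $u^2+v^2$, hence $\{u,v\}$. Consequently a nonzero difference $g_u-g_v$ determines $(u,v)$.

Take $R=4GJ+M$ and place $u$ at node $R+g_u$. Let $x$ be the indicator of

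$$\{3R+4Gt-g_v:\ t\in[J],\ v\text{ an endpoint of edge }t\}.$$

By (7), $X_u$ consists of the points $4R+4Gt+g_u-g_v$ and, if $\kappa=2$, the points $2R+4Gt-g_u-g_v$, for the same pairs $(t,v)$. The two kinds occupy disjoint ranges, and each point determines $t$.

A point of the first kind determines $u$ unless $u=v$. In that case it is $4R+4Gt$, which lies exactly in the sets of the two endpoints of edge $t$. A point of the second kind determines $\{u,v\}$. It is shared exactly when $u$ and $v$ are the two endpoints of edge $t$, and then lies only in their sets. □

Fix a node $j$ with $x_j=1$. Given a family $\mathcal U$ of $T$-sets of vertices, use the hyperedges $\{1,j\}\cup U$ for $U\in\mathcal U$. Set $w=\alpha\kappa^T(M-1)!$ and $b=\beta$. By (8), the depth at node 1 is

$$\operatorname{dep}(k)=\sum_{U\in\mathcal U}\operatorname{per}\big(\mathbf 1[k_r\in X_u]\big)_{u\in U,\ r\in[T]}.$$

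**Non-affine activations.** Let $\Gamma$ be bipartite with sides $U,U'$ of size $T$, and take $\mathcal U=\{U,U'\}$. The sets on each side are pairwise disjoint, so each permanent is 0 or 1. Expanding their product over orderings $a$ of $U$ and $a'$ of $U'$ gives

$$\lambda_2=\sum_{a,a'}\prod_{r=1}^T|X_{a_r}\cap X_{a'_r}|=\kappa^T\,T!\cdot\#\{\text{perfect matchings of }\Gamma\}.$$

Lemma 1 with $D=2$ recovers this number from three evaluations. Counting bipartite perfect matchings is #P-hard (Valiant, 1979).

**Non-polynomial activations.** We count the $T$-cliques of a graph $\Gamma_0$, with $T\ge3$. This is #W[1]-hard with parameter $T$ (Flum and Grohe, 2004). Let $\Gamma$ consist of $T$ disjoint stars. Star $r$ has centre $u_r$ and a leaf $v_{r,t}$ for each vertex $t$ of $\Gamma_0$. For each $r<r'$ and each ordered pair $(t,t')$ of adjacent vertices of $\Gamma_0$, include in $\mathcal U$ the set

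$$\{v_{r,t},v_{r',t'}\}\cup\{u_s:s\ne r,r'\}.$$

A point lies in sets from at most one star, and in at most one leaf set. A position of positive depth therefore has one coordinate in each star, and each pair $r<r'$ adds at most 1. So the depth is at most $D=\binom T2$.

Because $T\ge3$, equality holds exactly when, for every $r$, the coordinate in star $r$ lies in $X_{u_r}\cap X_{v_{r,t_r}}$, where $t_1,\dots,t_T$ form a clique. Hence $\lambda_D$ is $\kappa^T(T!)^2$ times the number of cliques. The instance has polynomial size and order $T+2$, and Lemma 1 recovers $\lambda_D$. □

## C Proof of Theorem 2

**Upper bound.** At fixed $M$, the tensor $A$ has $O(|E|)$ nonzero entries. For each channel, form $\sum_jA[i,j,a]x_{jc}$, an array with $N^{M-1}$ entries. Apply $K_c$ along each tube axis by fast integer convolution, then evaluate (2) term by term.

**From formulas to vectors.** Split the variables into $M-1$ nearly equal groups. Each assignment to one group defines a vector in $\{0,1\}^d$, with $d=m+M-1$. Coordinate $c\le m$ is 0 exactly when the assignment satisfies clause $c$. Coordinate $m+r$ is 0 exactly when it belongs to group $r$. List these vectors as $y_1,\dots,y_s$, where $s=O(2^{\nu/(M-1)})$.

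Call $(t_0,\dots,t_T)$ *orthogonal* if $\sum_c\prod_{r=0}^Ty_{t_r,c}=0$. Such a tuple takes one assignment from each group and satisfies every clause. The number of orthogonal tuples is thus $(M-1)!$ times the number of satisfying assignments.

**From vectors to the layer.** Take $R=2Ms$ and give node $3R+t$ the features $y_t$. Use the tail nodes $u_r=R+rs$ and the $s$ hyperedges $\{t,\,3R+t,\,u_1,\dots,u_T\}$. Set $w=\alpha\kappa^T(M-1)!\,\mathbf 1$ and $b=\beta$.

By (7), the row of $\kappa K$ at $u_r$ holds $\kappa$ copies of the list $y_1,\dots,y_s$. All these copies occupy disjoint windows. By (8), the depth at node $t_0$ is zero unless $k$ has one coordinate in a window of each $u_r$. If that coordinate has offset $t_r$, the depth is $\sum_c\prod_{r=0}^Ty_{t_r,c}\le d$. Each $(t_1,\dots,t_T)$ arises from $\kappa^TT!$ positions.

At node $t_0$, the quantity $N^T-\lambda_0$ is therefore $\kappa^TT!$ times the number of non-orthogonal tuples starting with $t_0$. Lemma 2 recovers the histograms at all nodes with $d^{O(1)}$ evaluator calls and $N(d\log N)^{O(1)}$ further work. Since $N=O(2^{\nu/(M-1)})$, the claimed time follows. □

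**Relative error.** Use one variable per group, so that $M=\nu+1$ and the instance has polynomial size. Add a channel equal to 1 on the $s$ feature nodes. Give it weight $\kappa^T(M-1)!$, give the other channels the negative of this weight, and set $b=0$. The argument of $\sigma$ at node $t_0$ is then positive exactly at orthogonal tuples.

At a feature node it is zero, since no other node of its hyperedge has features. At a tail node the tube axes contain a node $t\le s$, so we remove that case from the output by asking only about nodes $1,\dots,s$. Deciding whether $Z_{\mathrm{ReLU}}$ is nonzero at one of these nodes decides satisfiability. A relative approximation of each output would make this decision.

## D Proof of Proposition 2

**Cited results.** We use three facts.

1. The permanent of a nonnegative rational matrix can be estimated within $1\pm\eta$, with probability $1-\delta$, in time polynomial in its length, $1/\eta$ and $\log(1/\delta)$ (Jerrum et al., 2004).
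2. Call a polynomial *stable* if it has no zero with all coordinates in the open upper half-plane. Its partial derivatives are then stable or zero. A homogeneous stable polynomial with nonnegative coefficients is log-concave on the positive orthant (see Brändén and Huh, 2020).
3. Let $F>0$ be given by an evaluation oracle on a cube in $\mathbb R^q$ of side at most 1. Suppose $\log F$ is $L$-Lipschitz and violates the concavity inequality by at most an additive constant. Then $\int F$ can be estimated within $1\pm\eta$, with probability $9/10$, in time polynomial in $q$, $L$ and $1/\eta$ (Applegate and Kannan, 1991).

**The identity.** Let $f(u)=\prod_r(Yu)_r$ and $g=\partial_1\cdots\partial_qf$. The mixed derivative of a monomial integrates over $[0,1]^q$ to 1 if every variable occurs in it, and to 0 otherwise. So $\int g=\operatorname{sur}(Y)$. By the product rule, $(M-q)!\,g(u)$ is the permanent in (6).

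**Log-concavity.** Let $Y\ge0$. A bipartite matching test at $u=\mathbf 1$ decides whether $g\equiv0$. If not, $f$ is a product of nonzero linear forms with nonnegative coefficients, and hence stable. By fact 2, $g$ is log-concave.

**Integration.** Put $\theta=\eta/q$. Since $g$ is nondecreasing in each variable, restricting the integral to $[\theta,1]^q$ keeps a fraction at least $(1-\theta)^q\ge1-\eta$. On this cube, Euler's identity $\sum_vu_v\partial_v\log g=M-q$ shows that $\log g$ is $(M/\theta)$-Lipschitz in the maximum norm.

Take a grid on the cube with mesh between $\eta\theta/(2M)$ and $\eta\theta/M$. By fact 1, estimate $\log g$ at grid points to within $\eta$, computing each value on first use and storing it. The logarithm of the number of grid points is polynomial. We can therefore make all these estimates correct simultaneously with probability $9/10$.

Interpolate them linearly on the standard triangulation of the grid, which uses $q+1$ values per query. The interpolant is within $2\eta$ of $\log g$, so it is concave up to $4\eta$. Its partial derivatives are $O(M/\theta)$. Fact 3 applies to its exponential and gives $\operatorname{sur}(Y)$ within $1\pm O(\eta)$, with probability at least $4/5$. Rescaling $\eta$ and taking a median of independent runs completes the proof. □

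## E Proof of Theorem 4

**Setting.** Label the nodes by $\mathbb Z_N$, let $(\tau_vx)_k=x_{k-v}$, and put $\Phi(y)=\sum_k\omega_k\prod_ry_{k_r}$. Then $\omega^{\rm sym}$ is constant exactly when $\Phi$ is a multiple of $(\sum_vy_v)^T$. In that case the readout is a multiple of the collapsed layer, which is equivariant. We prove the converse.

**Step 1: $\Phi$ is symmetric.** Contributions of distinct hyperedges add. Comparing one hyperedge of size $M$ with and without an extra pair $\{i,j\}$ shows that the pair's contribution is equivariant. By (4), at node $i$ it is a nonzero multiple of

$$G_{ij}(x)=(x_i+x_j)\,\Phi(\tau_ix+\tau_jx)-x_i\,\Phi(\tau_ix).$$

Fix a permutation $\pi$, acting on features by $(\pi x)_{\pi v}=x_v$, and let $D_i=\Phi(\tau_{\pi i}\pi x)-\Phi(\tau_ix)$. Equivariance of $G_{ji}-G_{ij}$ gives $x_iD_i=x_jD_j$. This common polynomial is divisible by all $N$ variables and has degree at most $M-1<N$. So every $D_i$ vanishes, and $\Phi(\tau_ix+\tau_jx)$ is equivariant too.

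Taking $\pi i=i$ shows that $\Phi$ is invariant under all permutations fixing coordinate $2i$. The stabilisers of 0 and 2 generate the symmetric group, so $\Phi$ is symmetric. For $N=3$ it is linear, and we are done.

**Step 2: one directional derivative vanishes.** Let $N\ge4$, $y=\tau_0x+\tau_1x$ and $\zeta=\mathbf e_0-\mathbf e_2$. Exchanging nodes 0 and 1, and then coordinates 0 and 2, gives

$$\Phi(y)=\Phi\big(y+(x_1-x_0)\zeta\big)=\Phi\big(y+(x_2-x_{-1})\zeta\big).\tag{9}$$

*Odd $N$.* The map $x\mapsto y$ is invertible, so $x_2-x_{-1}$ is a nonzero linear form $h(y)$. When $y=\zeta$, the entries $x_2,\dots,x_{N-1}$ satisfy $x_k=-x_{k-1}$, so $h(\zeta)=0$. Iterating (9) gives $\Phi(y+t\,h(y)\zeta)=\Phi(y)$ for every positive integer $t$. Hence $\partial_\zeta\Phi$ vanishes wherever $h\ne0$, and so everywhere.

*Even $N$.* Adding a multiple of the alternating vector to $x$ preserves $y$ and changes $x_1-x_0$ arbitrarily. So $\partial_\zeta\Phi$ vanishes on the image of $x\mapsto y$, the hyperplane $\sum_k(-1)^ky_k=0$. Permuting the coordinates other than 0 and 2 gives $\binom{N-2}{N/2}\ge N-3$ such hyperplanes. By symmetry it also vanishes on $y_0=y_2$. Its degree is at most $T-1\le N-3$, so it is zero.

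By symmetry, all partial derivatives of $\Phi$ are now equal. It is therefore a homogeneous polynomial in $\sum_vy_v$, which proves part 1.

**Step 3: activations.** A rational nonnegative input and its relabelling produce finitely many slice values, which a common scaling turns into integers. On these values, $t$ and $t^2$ are linear combinations of the functions $\sigma(wt+b)$. This follows from Lemma 1 if $\sigma$ is not a polynomial, and by taking finite differences otherwise.

So both $\sum_k\omega_kC^{[k]}$ and $\sum_k\omega_k(C^{[k]})^2$ are equivariant. By part 1, $\omega^{\rm sym}$ is constant. If it is nonzero, $\sum_k(C^{[k]})^2$ is equivariant.

Take the pair $\{0,1\}$ and a hyperedge of size $M$ avoiding node 0, with $x=\mathbf e_1+\mathbf e_v$. By (4), the sum of squares at node 0 is a fixed positive multiple of $\|\tau_0x+\tau_1x\|_2^{2T}$. This equals $6^T$ for $v=2$ and $4^T$ for $v=3$. Exchanging nodes 2 and 3 thus changes the output at node 0, a contradiction. □
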